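# When Is Binary Search Optimal for Karmic, Threshold-Quasi-Concave Metrics?

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Karmic, threshold-quasi-concave performance measure, the Bayes classifier thresholds the conditional probability, and Yan, Koyejo, Zhong and Ravikumar (2018) locate the threshold by binary search. We determine how far this step can be improved, for every analytic Karmic metric. The competing algorithm may be randomized, knows the conditional probability, and receives in each round the exact expectations of any $m$ functions of the data. Write $\Lambda=\log(1/\epsilon)/\log m$. The number of rounds needed for excess utility $\epsilon$ is $1$, $\log_2\Lambda+O(1)$, or $\Theta(\Lambda)$, according as the level curves of the metric are parallel lines, non-parallel lines, or curved. Binary search is therefore optimal up to a constant factor for the G-mean, H-mean, Q-mean and Matthews correlation, and exponentially suboptimal for the F-measure. The lower bounds hold in arbitrarily small neighborhoods of a fixed distribution. They rest on a lower bound for following a path in a tree with exact linear measurements.

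## 1. Introduction

Many measures of classification performance are nonlinear functions of the confusion matrix. Their optimal classifiers usually threshold $\eta(x)=\mathbb P(Y=1\mid X=x)$, at a level that depends on the whole distribution. A learner who knows $\eta$ perfectly must therefore still consult the data to find the threshold.

Yan et al. (2018) gave a general method for this step. If the metric is *Karmic* and *threshold-quasi-concave*, the confusion matrix at a trial threshold shows on which side the optimum lies. Binary search then reaches excess utility $\epsilon$ after $O(\log(1/\epsilon))$ evaluations. These evaluations are sequential, and each may cost a pass over the data, a round of communication or a deployment.

There are reasons to hope for fewer. The search uses one bit of each confusion matrix, tries only threshold classifiers, and is deterministic. In related search problems, randomized linear measurements beat binary search exponentially (Indyk et al., 2011). A single exact real answer can also carry arbitrarily many bits, so counting outcomes gives no obstruction.

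In this paper we settle the question in a model that grants all of these powers. The answer depends only on the shape of the level curves of the metric, and exactly three behaviors occur (Table 1). Our main contribution is the pair of lower bounds. For curved metrics, no algorithm beats binary search by more than a constant factor, and multiway search has the optimal leading constant as $m\to\infty$. For straight metrics, we find the optimal number of rounds up to an additive constant.

**Table 1.** Rounds needed for excess utility $\epsilon$, for any fixed $m\ge3$. Here $\pi=\mathrm{TP}+\mathrm{FN}$, $q=\mathrm{TP}+\mathrm{FP}$ and $t=\mathrm{TP}$.

| Metric | Threshold map $T$ | Type | Rounds |
|---|---|---|---|
| Accuracy | $T=1/2$ | parallel | $1$ |
| Arithmetic mean, Youden's index | $T=\pi$ | parallel | $1$ |
| $F_\beta$ | $T=t/(\beta^2\pi+q)$ | straight | $\log_2\log\frac1\epsilon+O(1)$ |
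| G-mean | $\frac{T}{1-T}=\frac{\mathrm{TP}}{\mathrm{TN}}$ | curved | $\Theta(\log\frac1\epsilon)$ |
| H-mean | $\frac{T}{1-T}=\frac{(1-\pi)\mathrm{TP}^2}{\pi\,\mathrm{TN}^2}$ | curved | $\Theta(\log\frac1\epsilon)$ |
| Q-mean | $\frac{T}{1-T}=\frac{\pi^2\,\mathrm{FP}}{(1-\pi)^2\,\mathrm{FN}}$ | curved | $\Theta(\log\frac1\epsilon)$ |
| Matthews correlation | $T=\pi+\frac{(t-\pi q)(1-2q)}{2q(1-q)}$ | curved | $\Theta(\log\frac1\epsilon)$ |

Section 2 defines the model and reviews earlier work. Section 3 states the classification, Section 4 gives the algorithm, and Section 5 gives the lower bounds. Section 6 treats specific metrics and finite samples. Detailed proofs are in the appendices.

## 2. Problem Setup and Preliminaries

A classifier is a measurable map $f:\mathcal X\to[0,1]$, giving the probability of predicting $+1$. We record its confusion matrix as
$$\mathbf C(f)=(\pi,q,t)=\big(\mathbb E\,\eta(X),\ \mathbb E f(X),\ \mathbb E\,\eta(X)f(X)\big).$$
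The four *entries* are $\mathrm{TP}=t$, $\mathrm{FP}=q-t$, $\mathrm{FN}=\pi-t$ and $\mathrm{TN}=1-\pi-q+t$. Let $\Omega$ be the open convex set where all four are positive, and let $\Omega_\pi$ be its slice at a fixed $\pi$. The utility of $f$ is $\mathcal U(f)=G(\mathbf C(f))$, and its *regret*, or excess utility, is $\sup\mathcal U-\mathcal U(f)$.

**Assumption 1 (Analytic Karmic metric).** $G$ is continuous on the confusion matrices with $0<\pi<1$. On $\Omega$ it is real analytic and satisfies $G_t>0$.

Subscripts $q,t$ denote partial derivatives. Increasing $t$ moves the entries in the direction $(1,-1,-1,1)$, so $G_t>0$ is the Karmic condition. Analyticity serves only to make the classification exhaustive. The other arguments use just two continuous derivatives.

Define the *threshold map* and the *curvature* by
$$T=-G_q/G_t,\qquad \kappa=T_q+T\,T_t .$$
If a level curve of $G$ in $\Omega_\pi$ is written as a graph $t=t(q)$, then $T$ and $\kappa$ are its first and second derivatives.

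Suppose $\eta(X)$ has a density $p$. For $f_\delta=\mathbf 1\{\eta>\delta\}$, put
$$\mathbf C_p(\delta)=\mathbf C(f_\delta),\quad V_p(\delta)=\mathcal U(f_\delta),\quad \Phi_p(\delta)=T(\mathbf C_p(\delta)),\quad H_p(\delta)=\delta-\Phi_p(\delta).$$

**Definition 2.1 (Regular distribution).** A distribution, or its density $p$, is *regular* if

- $p$ is bounded, continuous and positive on $(0,1)$, and
- $H_p$ has exactly one zero $\delta^*=\delta^*(p)$ in $(0,1)$, and $H_p'(\delta^*)>0$.

The class $\mathcal P_M$ consists of the regular distributions with $p\le M$ for which every entry of $\mathbf C_p(\delta^*)$ is at least $1/M$.

Regular distributions satisfy the $\eta$-continuity assumption of Yan et al. and their margin assumption with exponent $1$. By (1) below, they are threshold-quasi-concave on $(0,1)$, with a nondegenerate maximum.

**Definition 2.2 (Round complexity).** A *$(k,m)$-algorithm* is a measurable, possibly randomized procedure that knows $G$ and $\eta$. In each of $k$ rounds it uses the earlier answers to choose bounded functions $\phi_1,\dots,\phi_m$, and receives the exact values $\mathbb E\,\phi_i(X,Y)$. It then outputs any classifier. We write $N(\epsilon,m)$ for the least $k\ge1$ such that some $(k,m)$-algorithm has regret at most $\epsilon$ with probability at least $1/2$ on every distribution in $\mathcal P_M$.

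With $m=3$, a round can return the confusion matrix of an arbitrary classifier. Larger $m$ allows histograms, moments, or gradients of surrogate losses. Lower bounds in this model also apply to statistical queries of any tolerance.

Logarithms are natural unless marked. The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $k$, $m$, $\epsilon$ or the sample size.

### 2.1 Related Work

**Searching for the threshold.** Koyejo et al. (2014) search exhaustively, and Parambath et al. (2014) use a grid of cost-sensitive problems. Bisection or the ellipsoid method gives logarithmically many steps (Narasimhan et al., 2015, 2022; Yan et al., 2018; Mao et al., 2025). For linear-fractional metrics, our fixed-point iteration is the method of Dinkelbach (1967), whose superlinear convergence is classical. Comparing metrics by their level curves goes back at least to Flach (2003). We know of no published lower bound on the number of rounds.

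**Statistical rates.** Chzhen (2019) obtains minimax rates for the F-measure, and Della Vecchia (2026) proves fast rates for linear-fractional metrics. Singh and Khim (2022) remove the continuity assumption on $\eta(X)$. These works count samples rather than adaptive evaluations.

**Optimality of bisection.** Nested-interval lower bounds for local oracles are classical (Nemirovski and Yudin, 1983). The closest result to ours is that of Sikorski (1982), who proves bisection optimal for zero finding among deterministic methods with arbitrary adaptive linear measurements. His class places no bounds on derivatives. Our hard functions are uniformly bi-Lipschitz near the zero, and the algorithm may be randomized and parallel.

Such distinctions can change the answer. Under Wiener-type priors, zero finding has average cost of order $\log\log(1/\epsilon)$ (Novak et al., 1995). For finding a nonzero coordinate by linear queries, multiway search is optimal among deterministic algorithms, yet one randomized round of polylogarithmic size suffices (Assadi et al., 2021).

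**Techniques.** Gaussian priors are a standard tool against randomized linear measurements (Heinrich, 1992). Bounding the progress made in each round is standard in parallel optimization (Nemirovski, 1994). Our truncation lemma uses the method of Ball (1989), which Barthe et al. (2005) applied to Gaussian measures of sections of the cube.

## 3. The Geometry of the Bayes Optimal Threshold

Along threshold classifiers we have $q'=-p(\delta)$ and $t'=-\delta p(\delta)$. The chain rule gives
$$V_p'=-p\,G_t\,H_p,\qquad \Phi_p'=-p\,(\kappa+T_tH_p),\tag{1}$$
where $G_t$, $T_t$ and $\kappa$ are evaluated at $\mathbf C_p(\delta)$. The first identity is the basis of binary search. The second shows that $\Phi_p$ has zero derivative at its fixed point exactly when the curvature vanishes there.

**Lemma 3.1.** *For a regular distribution, $f_{\delta^*}$ is Bayes optimal. There is $K_0=K_0(G,M)\ge1$ such that, on $\mathcal P_M$ and for $|\delta-\delta^*|\le 1/K_0$,*
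$$V_p(\delta^*)-V_p(\delta)\le K_0(\delta-\delta^*)^2 .$$
*If $\kappa\equiv0$ on $\Omega_\pi$, then also $|\Phi_p(\delta)-\delta^*|\le K_0(\delta-\delta^*)^2$.*

The first assertion is the thresholding theorem of Yan et al. We reprove it under the present assumptions.

**Definition 3.1 (Type of a metric).** Let $\Omega_*$ be the union of the slices $\Omega_\pi$ over the class priors of regular distributions. The metric is

- *parallel* if $\kappa\equiv0$ and $T_t\equiv0$ on $\Omega_*$;
- *straight* if $\kappa\equiv0$ and $T_t\not\equiv0$ on $\Omega_*$;
- *curved* if $\kappa\not\equiv0$ on $\Omega_*$.

**Theorem 3.1 (Trichotomy).** *Let $G$ satisfy Assumption 1, and let $M$ be sufficiently large. There is $K=K(G,M)$ such that the following holds for all $m\ge3$ and $0<\epsilon\le1/m$, with $\Lambda=\log(1/\epsilon)/\log m$.*

*(a) If $G$ is parallel, then $N(\epsilon,m)=1$.*

*(b) If $G$ is straight, then $|N(\epsilon,m)-\log_2\Lambda|\le K$.*

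*(c) If $G$ is curved, then*
$$\frac{\log(1/\epsilon)}{2\log m+K\sqrt{\log m}}-1\ \le\ N(\epsilon,m)\ \le\ \frac{\log(1/\epsilon)}{2\log\lceil m/2\rceil}+K .$$

The difference between (b) and (c) comes from how the threshold responds to a local change in $p$. A bounded change on a window of width $w$ around $\delta^*$ can move the confusion matrix by order $w$ along a level curve, and by order $w^2$ across it. The first motion shifts the threshold only if the level curve bends.

## 4. Algorithmic Consequence: A Two-Phase Search

The upper bounds are attained by a deterministic algorithm that evaluates only threshold classifiers.

**Algorithm 1: Multiway search followed by fixed-point iteration**

1. **Input:** integers $k_0,k_1$ and $m\ge3$. Set $b=\lceil m/2\rceil$ and $I=[0,1]$.
2. Repeat $k_0$ times: cut $I$ into $b$ equal parts, and query $\pi$ together with $(q,t)$ at the $b-1$ cut points. Use the signs of $H_p$ to replace $I$ by a part containing $\delta^*$.
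3. Let $\delta$ be the midpoint of $I$.
4. Repeat $k_1$ times: query $\mathbf C(f_\delta)$ and set $\delta\leftarrow T(\mathbf C(f_\delta))$.
5. **Output:** $f_\delta$.

Each round uses at most $2b-1\le m$ expectations. For $m=3$ and $k_1=0$, this is the binary search of Yan et al. run on population quantities.

**Proposition 4.1.** *On $\mathcal P_M$, Algorithm 1 with $k_1=0$ and $b^{k_0}\ge K_0$ has regret at most $K_0b^{-2k_0}$. If $G$ is straight and $k_0=1+\lceil\log_2K_0\rceil$, its regret is at most $m^{-2^{k_1}}$.*

## 5. Complexity Consequence: Lower Bounds for Arbitrary Queries

For the lower bounds we take $\mathcal X=[0,1]$ and $\eta(x)=x$, so that only $p$ is unknown.

**Theorem 5.1 (Local lower bounds).** *Let $p_0$ be regular, let $\mathbf C_0=\mathbf C_{p_0}(\delta^*(p_0))$, and let $r>0$. There is $K=K(G,p_0,r)$ such that the following holds for all $k\ge1$ and $m\ge3$. In each case below there is a prior on regular densities with $\|p-p_0\|_\infty\le r$ under which every $(k,m)$-algorithm has, with probability at least $3/4$, regret at least*

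*(i) $m^{-2k-2}\,e^{-Kk\sqrt{\log m}}$, if $\kappa(\mathbf C_0)\neq0$;*

*(ii) $m^{-K2^k}$, if $T_t(\mathbf C_0)\ne0$.*

We perturb $p_0$ by bumps indexed by a tree of nested intervals. The coefficient of each bump steers the optimal threshold into one of the child intervals. A good classifier then identifies the leaf at the end of this path. Random bumps are also placed off the path, so that the mere presence of a perturbation does not reveal where the path goes.

### 5.1 Key Lemmas

Consider a finite rooted tree with all leaves at depth $D$, and a real coordinate $\xi_v$ at every node. A *walk* starts at the root. At an internal node $v$ it either stops or moves to a child, by a measurable rule that depends only on the coordinates of $v$ and its ancestors.

The walk is *$(B_j)$-spread* if the following holds at each node $v$ of depth $j<D$. For all fixed coordinates of the strict ancestors, and each child $u$, the values of $\xi_v$ that send the walk to $u$ have Lebesgue measure at most $1/B_j$.

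**Lemma 5.1 (One level per round).** *Let $\xi$ be standard Gaussian, let the walk be $(B_j)$-spread, and let $D>k$. Suppose a deterministic algorithm makes $k$ adaptive rounds of $m\ge3$ exact linear measurements of $\xi$, and outputs a leaf $\hat v$. Then*
$$\mathbb P(\text{the walk reaches }\hat v)\le\sum_{\substack{A\subset\{0,\dots,D-1\}\\|A|=D-k}}\ \prod_{j\in A}\frac{3m}{B_j}.$$

One measurement can involve all depths at once. The proof tracks how much of the measured subspace lies in the subtree below the walk, and postpones each answer until that quantity is small.

Gaussian coefficients are unbounded, so they need not define a density. Truncating them by a union bound over the tree would lose a factor $\log\log(1/\epsilon)$ in Theorem 3.1(c) for fixed $m$. The next lemma charges for truncation once per measurement, whatever the dimension.

**Lemma 5.2 (Dimension-free truncation).** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\bar\gamma$ be $\gamma$ conditioned on $[-R,R]^d$, where $R\ge2$. If an event $\mathcal E$ is determined by at most $L$ adaptive linear measurements, then*
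$$\bar\gamma(\mathcal E)\le\exp\big(Le^{-R^2/4}\big)\,\gamma(\mathcal E).$$

## 6. Explicit Bounds for Specific Metrics and Data Models

### 6.1 The Metrics of Table 1

All the listed metrics satisfy Assumption 1, with Matthews correlation set to $0$ when $q\in\{0,1\}$. The formulas for $T$ follow by differentiation. The first two rows are parallel. For the other rows, we check the type and show that the uniform density is regular.

For $F_\beta$ we have $T_t>0$ and $\kappa=0$. By (1), $H_p'=1$ at every zero of $H_p$. Since $H_p(0+)<0<H_p(1-)$, there is exactly one zero.

For the three means, $0<T<1$. Moving along a level curve in the direction $(dq,dt)=(1,T)$ increases TP and FP and decreases FN and TN. The odds in Table 1 have positive derivative in this direction, so $\kappa>0$. Raising $\delta$ moves all four entries the opposite way, so $H_p'\ge1$. For the uniform density, $H_p(1/2)=0$ by symmetry.

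For Matthews correlation, $\kappa=-(t-\pi q)/(4q^2(1-q)^2)$. The uniform density gives $H_p(\delta)=\delta/2-1/4$, and $\kappa=-1/2$ at the optimum.

### 6.2 Finite Samples

Suppose a procedure knows $\eta$ and sees an i.i.d. sample of size $n$ only through empirical confusion matrices at adaptively chosen thresholds. This is the access used by the search of Yan et al., with its derivative computed from (1). At their tolerance $\log n/n$, that search makes $\Theta(\log n)$ evaluations.

**Corollary 6.1.** *Fix $\alpha>0$ and a sufficiently large $M$. Regret $O(n^{-\alpha})$ with probability at least $1/2$, uniformly on $\mathcal P_M$, requires $\Omega(\log n)$ evaluations for a curved metric and $\log_2\log n-O(1)$ evaluations for a straight metric. For a straight metric, $\log_2\log n+O(1)$ evaluations give regret $O(1/n)$ with probability at least $0.9$, uniformly on $\mathcal P_M$.*

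### 6.3 Medians

The construction also applies to a more basic search problem.

**Corollary 6.2.** *Fix $r>0$. Consider any randomized algorithm that estimates the median of a density on $[0,1]$ from $k\ge1$ rounds of $m\ge3$ exact expectations. For some density with $\|p-1\|_\infty\le r$, its error is at least $m^{-k-1}e^{-Kk\sqrt{\log m}}$ with probability at least $3/4$.*

## 7. Conclusion

Threshold search for an analytic Karmic metric has one of three round complexities. Binary search can be improved by more than a constant factor exactly when the level curves are lines. Randomization and arbitrary exact statistics do not change this. The bounds count adaptive access to the distribution, and do not limit a learner that stores and sorts its whole sample. They concern bounded densities, as in Yan et al.; classes with a uniform smoothness bound on $p$ are not covered.

## Appendix A. Upper Bounds

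**Proof of Lemma 3.1.** Given $f$, choose $\delta\in[0,1]$ with $q(f_\delta)=q(f)$. Then
$$t(f_\delta)-t(f)=\mathbb E\big[(\eta-\delta)(f_\delta-f)\big]=\mathbb E\big[|\eta-\delta|\,|f_\delta-f|\big]\ge0.\tag{2}$$
Since $G$ increases in $t$, we get $\mathcal U(f)\le V_p(\delta)$. By (1), $V_p$ increases up to $\delta^*$ and decreases afterwards. Hence $f_{\delta^*}$ is optimal.

If $|\delta-\delta^*|\le1/(2M^2)$, all entries of $\mathbf C_p(\delta)$ are at least $1/(2M)$. On this compact subset of $\Omega$, the functions $G_t,T,T_q,T_t$ are bounded. Thus $H_p$ is uniformly Lipschitz on this interval, and $|H_p(\delta)|\le K|\delta-\delta^*|$. Integrating the two identities in (1) from $\delta^*$ gives the two bounds. ∎

**Proof of Proposition 4.1.** After step 3 the error satisfies $e_0\le b^{-k_0}$, so Lemma 3.1 gives the first claim. For the second, $K_0e_0\le1/b$, and the errors in step 4 satisfy $K_0e_{j+1}\le(K_0e_j)^2$. The regret is therefore at most $b^{-2^{k_1+1}}$. Finally, $b^2\ge m$. ∎

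## Appendix B. Proofs of the Key Lemmas

We use a standard fact. After adaptive linear measurements of a standard Gaussian $\xi$ whose directions span $S$, the conditional law of $\xi$ is Gaussian with mean $\Pi_S\xi$ and covariance $I-\Pi_S$. Here $\Pi_S$ is the orthogonal projection onto $S$. The fact follows by induction, because each direction is fixed once the earlier answers are given.

**Proof of Lemma 5.1.** Let $e_v$ be the coordinate vectors. For a subspace $S$, define the *load* of a node by
$$\lambda_S(v)=\sum_{u\succeq v}\|\Pi_Se_u\|^2,$$
where the sum runs over $v$ and its descendants.

We run the walk and the algorithm together. The state consists of the current node $v$, the span $S$ of all directions revealed so far, and the span $Q$ of the algorithm's next, unanswered round. Once all $k$ rounds have been answered, we set $Q=\mathbb Re_{\hat v}$. Initially $v$ is the root and $S=\{0\}$. We maintain the invariant
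$$\lambda_S(v)\le1/2.\tag{3}$$

*One step.* Put $S^+=S+Q+\mathbb Re_v$. Call a child $u$ of $v$ *heavy* if $\lambda_{S^+}(u)>1/2$, and *light* otherwise. Now reveal $\xi_v$. The ancestors' coordinates are already revealed, so this determines the walk's move.

- If the walk stops, end the process.
- If it moves to a light child, answer the pending round and replace $S$ by $S^+$. If no round was left to answer, end the process.
- If it moves to a heavy child, leave the round pending and replace $S$ by $S+\mathbb Re_v$.

The process also ends on reaching a leaf.

*The invariant is preserved.* For a light step this holds by definition. For a heavy step to $u$, put $\rho=\|\Pi_Se_v\|^2$, so that $\rho+\lambda_S(u)\le1/2$. The unit direction added to $S$ is $z=(e_v-\Pi_Se_v)/\sqrt{1-\rho}$. For every node $u'\ne v$,
$$\langle z,e_{u'}\rangle^2=\frac{\langle\Pi_Se_v,\Pi_Se_{u'}\rangle^2}{1-\rho}\le\frac{\rho}{1-\rho}\,\|\Pi_Se_{u'}\|^2 .$$
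Summing over $u'\succeq u$ gives
$$\lambda_{S+\mathbb Re_v}(u)\le\frac{\lambda_S(u)}{1-\rho}\le\frac{1/2-\rho}{1-\rho}\le\frac12 .$$

*Heavy steps are unlikely.* The projection $\Pi_{S^+}-\Pi_S$ has trace at most $m+1$, so $\lambda_{S^+}(v)\le m+3/2$. The subtrees of the children are disjoint. Hence at most $2m+2\le3m$ children are heavy, and they are determined before $\xi_v$ is revealed.

By (3), the conditional variance of $\xi_v$ is at least $1/2$, so its conditional density is below $1$. Given the past, the step from depth $j$ is therefore heavy with probability at most $3m/B_j$.

*Success requires many heavy steps.* Suppose the walk reaches $\hat v$. After $k$ light steps we have $e_{\hat v}\in S^+$. Every later node on the walk has $\hat v$ in its subtree, so it has $\lambda_{S^+}\ge1$ and is heavy. The process thus makes all $D$ steps, and at least $D-k$ of them are heavy. A union bound over their depths finishes the proof. ∎

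**Proof of Lemma 5.2.** We use the geometric Brascamp–Lieb inequality (Ball, 1989). If unit vectors $u_i$ in a Euclidean space $F$ and weights $\omega_i>0$ satisfy $\sum_i\omega_iu_iu_i^{\top}=I_F$, then for integrable $h_i\ge0$,
$$\int_F\prod_ih_i(\langle u_i,z\rangle)^{\omega_i}\,dz\le\prod_i\Big(\int_{\mathbb R}h_i\Big)^{\omega_i}.$$

Let $\varphi$ be the standard normal density, and put $\Gamma(y)=\int_{-y}^y\varphi$. Under $\gamma$, conditionally on the measurements, $\xi=\mu+Z$. Here $\mu$ is fixed, and $Z$ is standard Gaussian on a subspace $F$ of codimension at most $L$. Put $\omega_i=\|\Pi_Fe_i\|^2$, so that $\sum_i(1-\omega_i)\le L$.

For the indices with $\omega_i>0$, take
$$u_i=\Pi_Fe_i/\sqrt{\omega_i},\qquad h_i(y)=\varphi(y)\,\mathbf 1\{|\mu_i+\sqrt{\omega_i}\,y|\le R\}.$$
Then $\sum_i\omega_iu_iu_i^\top=I_F$, and $\prod_i\varphi(\langle u_i,z\rangle)^{\omega_i}$ is the density of $Z$. Also $\int h_i\le\Gamma(R/\sqrt{\omega_i})$, since a centered interval has the largest Gaussian measure among intervals of its length. Therefore
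$$\gamma\big([-R,R]^d\mid\text{measurements}\big)\le\exp\sum_{i=1}^d\psi(\omega_i),$$
where $\psi(\omega)=\omega\log\Gamma(R/\sqrt\omega)$ and $\psi(0)=0$.

Let $y=R/\sqrt\omega\ge R\ge2$. We have $\Gamma(y)\ge0.95$ and $1-\Gamma(y)\le2\varphi(y)/y$, so
$$-\psi'(\omega)=-\log\Gamma(y)+\frac{y\varphi(y)}{\Gamma(y)}\le\Big(y+\frac2y\Big)\frac{\varphi(y)}{\Gamma(y)}\le ye^{-y^2/2}\le e^{-R^2/4}.$$
Hence $\sum_i\psi(\omega_i)\le d\log\Gamma(R)+Le^{-R^2/4}$. Integrate the conditional bound over $\mathcal E$ and divide by $\gamma([-R,R]^d)=\Gamma(R)^d$. ∎

## Appendix C. Proof of Theorem 5.1

Put $\nu=1$ in case (i) and $\nu=2$ in case (ii), and let $\delta_0=\delta^*(p_0)$. We may decrease $r$ freely.

### C.1 A neighborhood of regular densities

Let $W=[\delta_0-r,\delta_0+r]\subset(0,1)$ and
$$\mathcal N=\{p_0+g'':\ g\in C^2[0,1],\ g=0\text{ outside }W,\ \|g''\|_\infty\le r\}.$$
Every $p=p_0+g''\in\mathcal N$ integrates to one. Integration by parts gives
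$$\mathbf C_p(\delta)=\mathbf C_{p_0}(\delta)+\big(0,\ -g'(\delta),\ g(\delta)-\delta g'(\delta)\big).\tag{4}$$
In particular, $H_p(\delta)$ depends on $g$ only through $g(\delta)$ and $g'(\delta)$.

As $r\to0$, uniformly over $p\in\mathcal N$ and $\delta\in W$,
$$\big(p(\delta),\ \mathbf C_p(\delta),\ H_p'(\delta)\big)\to\big(p_0(\delta_0),\ \mathbf C_0,\ H_{p_0}'(\delta_0)\big).\tag{5}$$
The third component follows from (1). For small $r$, the quantities $p$, $G_t$ and $H_p'$ are thus bounded below on $W$ by a positive constant independent of $r$. Moreover, $H_p=H_{p_0}$ outside the interior of $W$. So every $p\in\mathcal N$ is regular, and $\mathcal N\subset\mathcal P_M$ for large $M$.

### C.2 A good classifier reveals the threshold

For a classifier $f$, set $\hat\delta(f)=\delta_0+r-\int_Wf$, which lies in $W$. We claim that if $p\in\mathcal N$ and $|\delta^*-\delta_0|\le r/2$, then
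$$V_p(\delta^*)-\mathcal U(f)\ge c\,\big(\hat\delta(f)-\delta^*\big)^2.\tag{6}$$

Choose $\delta$ with $q(f_\delta)=q(f)$. The regret is the sum of the nonnegative terms $V_p(\delta^*)-V_p(\delta)$ and $V_p(\delta)-\mathcal U(f)$. By (1), the first term is at least $c(\delta-\delta^*)^2$ for $\delta\in W$. For $\delta\notin W$ it is at least $cr^2/4$ by unimodality, and (6) follows because $|\hat\delta-\delta^*|\le2r$.

Suppose $\delta\in W$, and put $\zeta=\int_W|f-f_\delta|\le2r$. A function with values in $[0,1]$ and integral $\zeta$ has integral at least $\zeta^2/4$ against $|z-\delta|$. So (2) gives $t(f_\delta)-t(f)\ge c\zeta^2$.

For small $r$, lowering the $t$-coordinate of $\mathbf C_p(\delta)$ by $c\zeta^2$ stays in a fixed neighborhood of $\mathbf C_0$ on which $G_t$ is bounded below. Lowering it further only decreases $G$. Hence the second term is at least $c\zeta^2$. Since $|\hat\delta-\delta^*|\le\zeta+|\delta-\delta^*|$, this proves (6).

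### C.3 The tree of bumps

Define
$$a=\frac{2}{3H_{p_0}'(\delta_0)}\times\begin{cases}|\kappa(\mathbf C_0)|,&\nu=1,\\ |T_t(\mathbf C_0)|,&\nu=2,\end{cases}$$
and fix a small constant $0<\sigma\le1/a$. The construction has a depth $D$ and parameters $\theta_j\in(0,1/4]$, $R_j\ge2$ and $B_j\ge1$, chosen in C.5 and C.6.

A node $v$ of depth $j$ has a center $x_v$ and three closed intervals centered there:

- its *support* $J_v$, of radius $w_j$;
- its *plateau* $I_v$, of radius $(1-\theta_j)w_j$;
- its *core* $E_v$, of radius $(1-2\theta_j)w_j$.

The root has center $\delta_0$, and $w_0=r/2$. Put
$$s_j=a\sigma\theta_j^2w_j^{\nu}/R_j .$$
The supports of the children of $v$ divide $I_v$ into equal parts. Since $s_j\le w_j$, we can choose their number so that
$$\frac{s_j}{4B_j}\le w_{j+1}\le\frac{s_j}{2B_j}.\tag{7}$$

Let $\chi_j$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-1+\theta_j,1-\theta_j]$, with $\|\chi_j^{(i)}\|_\infty\le K\theta_j^{-i}$ for $i=1,2$. For an internal node $v$ of depth $j$, define
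$$\Psi_v(z)=\frac{\sigma\theta_j^2w_j^2}{R_j}\,\Big(\frac{z-x_v}{w_j}\Big)^{2-\nu}\chi_j\Big(\frac{z-x_v}{w_j}\Big).$$
For a leaf set $\Psi_v=0$. If $\sigma$ is small enough in terms of $r$, then $R_j\|\Psi_v''\|_\infty\le r$.

The function $\Psi_v$ is affine on $I_v$, so $\Psi_v''$ vanishes outside the interior of $J_v\setminus I_v$. These open sets are disjoint for distinct nodes. Consequently
$$p_\xi=p_0+\sum_v\xi_v\Psi_v''\in\mathcal N$$
for every $\xi$ in the box $\mathcal B=\{\xi:|\xi_v|\le R_{\operatorname{depth}(v)}\text{ for all }v\}$. Let $\gamma$ be the standard Gaussian law of $\xi$, and let $\bar\gamma$ be $\gamma$ conditioned on $\mathcal B$.

### C.4 The walk

Suppose the walk has visited $v_0,\dots,v_j=v$, with $j<D$. For $|y|\le R_j$, put
$$\vartheta(y)=\delta^*\Big(p_0+\sum_{i<j}\xi_{v_i}\Psi_{v_i}''+y\Psi_v''\Big).$$
The walk moves to the child $u$ if $|\xi_v|\le R_j$ and $\vartheta(\xi_v)\in E_u$. If there is no such child, it stops. By the previous move, or by the choice of the root, $\vartheta(0)\in E_v$.

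*Speed of the threshold.* By (4), the derivative of $H$ with respect to $y$ is $(T_q+\delta T_t)\Psi_v'-T_t\Psi_v$. At a zero of $H$ we have $\delta=T$. The implicit function theorem therefore gives
$$\vartheta'=\frac{T_t\Psi_v-\kappa\Psi_v'}{H'}.\tag{8}$$
On $I_v$ with $\nu=1$, we have $\Psi_v'=s_j/a$ and $|\Psi_v|\le rs_j/a$. On $I_v$ with $\nu=2$, we have $\Psi_v'=0$ and $\Psi_v=s_j/a$. By (5), if $r$ is small enough in terms of $G$ and $p_0$, then
$$s_j\le|\vartheta'|\le2s_j\tag{9}$$
as long as $\vartheta\in I_v$. Since $2s_jR_j<\theta_jw_j$, the threshold cannot reach the boundary of $I_v$ from $E_v$. So $\vartheta$ stays in $I_v$, is monotone, and satisfies (9) on all of $[-R_j,R_j]$.

*The walk is $(B_j)$-spread.* By (7) and (9), the preimage under $\vartheta$ of a child's support has length at most $2w_{j+1}/s_j\le1/B_j$.

*The walk seldom stops.* Under $\bar\gamma$, it stops at $v$ only if $\vartheta(\xi_v)$ is within $2\theta_{j+1}w_{j+1}$ of the grid formed by the endpoints of the children's supports. Extend this grid periodically, and extend $\vartheta$ monotonically to $\mathbb R$ so that (9) persists.

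Put $h=w_{j+1}/s_j\le1/2$. The preimages of grid points are at least $h$ apart, and every stopping value lies within $2\theta_{j+1}h$ of one of them. At most $2/h$ of these neighborhoods meet a given unit interval. The stopping values in that interval thus have measure at most $8\theta_{j+1}$.

Now $\sum_{i\in\mathbb Z}\max_{[i,i+1]}\varphi\le1+2\varphi(0)<1.8$ and $\Gamma(R_j)\ge0.95$. The coordinates are independent under $\bar\gamma$, so the conditional probability of stopping at $v$ is at most $16\theta_{j+1}$. If $\mathcal S$ denotes the event that the walk reaches a leaf, and all $\theta_j\le1/16$, then
$$\bar\gamma(\mathcal S)\ge\prod_{j=1}^D(1-16\theta_j).\tag{10}$$

*The prior and the reduction.* The prior is the law of $p_\xi$ under $\bar\gamma(\cdot\mid\mathcal S)$. By conditioning on the algorithm's random bits, it suffices to treat deterministic algorithms.

Each answer
$$\mathbb E\,\phi(X,Y)=\int_0^1\big[z\phi(z,1)+(1-z)\phi(z,-1)\big]\,p_\xi(z)\,dz$$
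is a known affine function of $\xi$, and hence a linear measurement. We extend the algorithm arbitrarily to answers that come from no density, so that it is defined for all $\xi$. Let $\hat f$ be its output, and let $\hat v$ be the leaf whose center is nearest to $\hat\delta(\hat f)$. Let $\mathcal E$ be the event that the walk reaches $\hat v$. This event is determined by at most $km+D$ adaptive measurements: those of the algorithm, followed by the coordinates along the walk.

Suppose $\xi\in\mathcal B$ and the walk reaches the leaf $v_D$. The density built from the bumps on the path has its threshold in $E_{v_D}$. All other bumps vanish on $E_{v_D}$, together with their derivatives. By (4) and the uniqueness of the zero, $p_\xi$ has the same threshold.

Distinct leaf centers are at least $2w_D$ apart. So $\hat v\ne v_D$ forces $|\hat\delta-\delta^*|\ge2\theta_Dw_D$. By (6),
$$\text{on }(\mathcal B\cap\mathcal S)\setminus\mathcal E,\text{ the regret is at least }c\,(\theta_Dw_D)^2.\tag{11}$$
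It remains to choose parameters with $\bar\gamma(\mathcal E\mid\mathcal S)\le1/4$, and to bound $w_D$ from below.

### C.5 Case (i)

Put $\Delta=\lceil k/\sqrt{\log m}\,\rceil$, which is at most $k$. Choose
$$D=k+\Delta,\qquad\theta_j=\tfrac1{32},\qquad R_j=2\sqrt{\log m},\qquad B_j=3m\cdot60^{D/\Delta}.$$
Lemma 5.1 gives $\gamma(\mathcal E)\le2^D60^{-D}$. Lemma 5.2 gives
$$\bar\gamma(\mathcal E)\le e^{(km+D)/m}\,\gamma(\mathcal E)\le e^{2D}\gamma(\mathcal E).$$
By (10), $\bar\gamma(\mathcal S)\ge2^{-D}$. Hence
$$\bar\gamma(\mathcal E\mid\mathcal S)\le(4e^2/60)^D\le2^{-D}\le1/4.$$

Since $D/\Delta\le1+\sqrt{\log m}$, (7) gives $w_{j+1}\ge w_j\,m^{-1}e^{-K\sqrt{\log m}}$. Also $D\le2k$ and $D\log m\le(k+1)\log m+k\sqrt{\log m}$. Thus
$$w_D\ge m^{-k-1}e^{-Kk\sqrt{\log m}},$$
and (11) proves (i).

### C.6 Case (ii)

Choose
$$D=k+1,\qquad\theta_j=2^{-j-10},\qquad B_j=2^{j+10}m,\qquad R_j=\sqrt{2\log(2^{j+10}/w_j)}.$$
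The numbers $R_j$ and $w_{j+1}$ are defined alternately, starting from $w_0$.

There are at most $1/(2w_j)$ nodes of depth $j$, so a union bound gives $\gamma(\mathcal B)\ge1-2^{-9}$. By (10), $\bar\gamma(\mathcal S)\ge1-2^{-6}$. Lemma 5.1 gives $\gamma(\mathcal E)\le\sum_j3m/B_j\le3\cdot2^{-9}$. Hence
$$\bar\gamma(\mathcal E\mid\mathcal S)\le\frac{\gamma(\mathcal E)}{\gamma(\mathcal B)\,\bar\gamma(\mathcal S)}<\frac14 .$$

Write $\ell_j=\log(1/w_j)$. By (7),
$$\ell_{j+1}\le2\ell_j+\log(1+\ell_j)+\log m+K(j+1).$$
Using $\log(1+\ell_j)\le\ell_j$, we first obtain $\ell_j\le K3^j\log m$. Substituting this into the logarithm gives $\ell_{j+1}\le2\ell_j+K(j+1)\log m$. Since $\sum_j(j+1)2^{-j}<\infty$, it follows that $\ell_D\le K2^D\log m$. Now (11) proves (ii). ∎

## Appendix D. Proofs of Theorem 3.1 and the Corollaries

**Proof of Theorem 3.1.** For a parallel metric, $T_q=T_t=0$ on each slice of $\Omega_*$. The threshold is then a known function of $\pi$, which one query reveals. The upper bounds in (b) and (c) follow from Proposition 4.1.

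For the lower bounds, we need a regular density at whose Bayes confusion matrix $\kappa\ne0$ in the curved case, or $T_t\ne0$ in the straight case. By Definition 3.1, there is a regular $p_0$ such that the relevant function is not identically zero on its slice $\Omega_\pi$. The slice is connected and the function is analytic. It is therefore nonzero at points $\mathbf C\in\Omega_\pi$ arbitrarily close to $\mathbf C_0$.

For such a point put $\delta=T(\mathbf C)$. By (4), the equation $\mathbf C_{p_0+g''}(\delta)=\mathbf C$ prescribes $g(\delta)$ and $g'(\delta)$. Both values tend to zero as $\mathbf C\to\mathbf C_0$. Take $g$ to be the affine function with these values, multiplied by a fixed smooth cutoff that is supported in $W$ and equals $1$ near $\delta_0$.

For $\mathbf C$ close enough to $\mathbf C_0$, the density $p_1=p_0+g''$ lies in $\mathcal N$ and satisfies $H_{p_1}(\delta)=0$. By C.1, which uses only the regularity of $p_0$, the density $p_1$ is regular with Bayes confusion matrix $\mathbf C$.

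Apply Theorem 5.1 at $p_1$. Its prior is supported in $\mathcal P_M$ for all large $M$, independently of $k$ and $m$. With $N=N(\epsilon,m)$, the straight case gives $\epsilon\ge m^{-K2^N}$. The curved case gives
$$\log(1/\epsilon)\le(N+1)\big(2\log m+K\sqrt{\log m}\big).$$
These are the stated lower bounds. ∎

**Proof of Corollary 6.1.** A procedure with $k$ empirical evaluations can be simulated by a randomized $(k,3)$-algorithm. The thresholds queried so far cut $[0,1]\times\{\pm1\}$ into cells, whose probabilities are known from the population confusion matrices. Generate multinomial counts at the first query. When a later threshold splits a cell, split its count binomially. This reproduces the joint law of the empirical answers. Theorem 3.1 with $m=3$ now gives both lower bounds.

For the upper bound, we may assume $n$ is large. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.9$, all empirical entries at all thresholds are within $\tau=K/\sqrt n\le1/(4M)$ of their population values. Run Algorithm 1 with $m=3$ on the empirical matrices, deciding each bisection step as follows.

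If some empirical entry is below $1/(2M)$, its population value is below $1/M$. Each entry is monotone in $\delta$, so this identifies the side on which $\delta^*$ lies.

Otherwise use the sign of the empirical value of $H_p$. In this case all population entries are at least $1/(4M)$ between $\delta$ and $\delta^*$. There (1) gives $H_p'\ge1-K|H_p|$, which implies $|H_p(\delta)|\ge c|\delta-\delta^*|$. The empirical value is within $K\tau$ of $H_p(\delta)$. A wrong decision is thus possible only within $K\tau$ of $\delta^*$.

After $k_0$ steps the error is therefore at most $2^{-k_0}+K\tau$. For a sufficiently large constant $k_0$, Lemma 3.1 applies throughout the second phase and gives
$$e_{j+1}\le K_0e_j^2+K\tau\le\max\{2K_0e_j^2,\ 2K\tau\}.$$
By induction, $2K_0e_j\le\max\{2^{-2^j},K\tau\}$. After $\log_2\log n+O(1)$ iterations the error is $O(n^{-1/2})$, and Lemma 3.1 gives regret $O(1/n)$. ∎

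**Proof of Corollary 6.2.** Use the construction of C.3–C.5 with $p_0\equiv1$, $\nu=1$, $a=2/3$, and
$$H_p(\delta)=\int_0^\delta p-\tfrac12=\delta-\tfrac12+g'(\delta).$$
The unique zero of this function is the median, and $H_p(\delta)$ depends on $g$ only through $g'(\delta)$. Equation (8) becomes $\vartheta'=-\Psi_v'/p$, so (9) holds for small $r$. These are the only properties of $H_p$ used to analyze the walk. Take $\hat\delta$ to be the algorithm's output. With probability at least $3/4$ under the prior, its error is at least $2\theta_Dw_D$, and C.5 bounds this from below as required. ∎
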